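\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{de}{Definition}[section]
\newtheorem{lem}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{prop}[de]{Proposition}
\newtheorem{cor}[de]{Corollary}
\newtheorem{question}[de]{Question}

\newcommand{\Ks}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NPS}[4]{\ensuremath{{#4}\text{-}\mathbf{NPS}(#1,#2,#3)}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{Scaling down nonperfect secret sharing with a linear leak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a uniform $N$-bit secret is shared so that authorized groups
recover it and forbidden groups learn at most $\eps N$ bits. Kaced showed,
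under a restriction on the number of participants and the size of the shares,
that one bit can then be shared with the same shares and leak $8\eps^{2/3}$.
He asked whether $O(\eps)$ is possible. We prove that it is. If there are at
most $2^r$ maximal forbidden groups, where $r\ge3$ and $N>\log r+8$, then a
uniform secret of any length $\ell\le N$ can be shared with the same shares
and leak ratio $\eps N/(N-\log r-8)$. Nothing is assumed about $\eps$ or the
size of the shares, and the transformation is randomized and efficient. For
some threshold structures no scheme with the same share entropy does
asymptotically better. For $\ell=1$ and very small $\eps$, the denominator is
optimal up to an additive constant among transformations that split the set of
secrets.
\end{abstract}

\section{Scaling down: a reminder}

Suppose that we know how to share a random string of $1000$ bits among several
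people, and that we need to share only one bit. If the scheme is perfect,
there is nothing to do: we append $999$ random bits to ours and share the
result. Now suppose that the scheme leaks $10$ bits, that is, one percent of
the secret. Padding may then fail completely, since our bit may be one of the
ten. We would like to hide it in the long string in such a way that every
forbidden group learns about one percent of it.

In general we have $n$ \emph{participants} and an \emph{access structure}
$\Gamma$, a non-empty upward-closed family of non-empty groups of participants.
Groups in $\Gamma$ are \emph{authorized}, and the others are \emph{forbidden}.
A scheme consists of jointly distributed random variables: a secret
$\varkappa$ and a share $\sigma_p$ for each participant $p$. We write
$\sigma_B$ for the tuple of shares of a group $B$. In a \emph{perfect} scheme,
such as Shamir's \cite{Shamir}, $\sigma_B$ determines $\varkappa$ when $B$ is
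authorized and is independent of $\varkappa$ otherwise. If we drop
independence, the largest value of $I(\varkappa:\sigma_B)/H(\varkappa)$ over
forbidden $B$ is called the \emph{leak ratio}.

The problem of shortening the secret while keeping both the leak ratio and the
size of the shares was raised by Kaced \cite{Kaced}. His main result
\cite[Theorem~4.3]{Kaced} starts from a scheme for a uniform $N$-bit secret
with leak ratio $\eps$ and shares of size $S$, such that
\begin{equation}\label{eq-kaced}
nS<2^{cN}\quad\text{and}\quad N>N_0(c),
\qquad\text{for a constant }c\in(0,\tfrac14).
\end{equation}
It produces a scheme for one bit with shares of size $S$ and leak
$8\eps^{2/3}$. The set of secrets is split at random into two halves, and the
new secret tells which half contains the old one. Kaced asks whether the leak
can be made $O(\eps)$. We know of no later improvement of his bound.

Random splitting is also the basic tool of privacy amplification
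\cite{BBCM,Hayashi}, where very precise estimates are now available (see
\cite{BCT,PB,RC}). These estimates are stated in terms of R\'enyi entropies or
smoothed quantities, and are averaged over a public seed. One splitting can
also serve a large family of sources of high min-entropy, by the coloring lemma
of Ahlswede and Csisz\'ar \cite{AC}, and Trevisan and Vadhan \cite{TV} showed
that limited independence is enough for this. In secret sharing, Jafari and
Khazaei \cite{JK} use wiretap coding to make the leak vanish asymptotically;
they take many copies of a scheme, so the shares grow. In our problem there is
one copy and no room for a seed. We know only a bound on Shannon information,
and we want to divide it by about $N$, however small it already is.

\section{Nonperfect schemes with shorter secrets}

Our main result, Theorem~\ref{maintheo}, answers Kaced's question. Let the
secret be uniform, and let $\Gamma$ have at most $2^r$ maximal forbidden
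groups, with $r\ge3$ and $N>\log r+8$. For every length $\ell\le N$ we obtain,
with the same shares, the leak ratio
\[
\eps'=\frac{N}{N-\log r-8}\,\eps .
\]
One can always take $r=\max\{n,3\}$. Under \eqref{eq-kaced} this gives
$\frac43\eps$ in place of $8\eps^{2/3}$, and whenever $\log r=o(N)$ it gives
$(1+o(1))\eps$. The size of the shares plays no role.

Section~\ref{sec-easy} contains easy constructions that work for all access
structures but lose an additive term. Section~\ref{sec-main} proves the main
theorem. Section~\ref{sec-lower} shows that its leading constant $1$ cannot be
improved by any method, and that the term $\log r$ cannot be avoided by
splittings.

\subsection{Definitions}

All random variables in a scheme take finitely many values, and $\log$ is the
binary logarithm. \emph{Throughout the paper, an $N$-bit secret is uniformly
distributed on $\Ks=\{0,1\}^N$.} With this convention we use the notation of
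\cite{Kaced}.

\begin{de}
An $\NPS{\Gamma}{N}{S}{(\eps_1,\eps_2)}$ is a scheme with an $N$-bit secret
$\varkappa$ such that
\begin{itemize}
\item $H(\sigma_p)\le S$ for each participant $p$;
\item $H(\varkappa|\sigma_A)\le\eps_1N$ for each $A\in\Gamma$;
\item $I(\varkappa:\sigma_B)\le\eps_2N$ for each $B\notin\Gamma$.
\end{itemize}
When $(\eps_1,\eps_2)=(0,\eps)$ we call it an $\NPS{\Gamma}{N}{S}{\eps}$.
\end{de}

\begin{de}
A \emph{splitting} is a map $f:\Ks\to\{0,1\}^\ell$ that takes every value
equally often.
\end{de}

A splitting turns a scheme for $\varkappa$ into a scheme for the $\ell$-bit
secret $\xi=f(\varkappa)$. The shares are the same random variables, so their
entropies and their alphabets are unchanged. A group that recovers $\varkappa$
also recovers $\xi$. Hence only the leak has to be estimated, and only for
maximal forbidden groups.

We denote the binary entropy function by $h$ and use the standard bounds
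\begin{equation}\label{eq-h}
4a(1-a)\le h(a)\le 2\sqrt{a(1-a)},\qquad
a\log\frac1a\le h(a)\le a\log\frac ea .
\end{equation}

\section{Scaling with a public index}\label{sec-easy}

The simplest idea is to hide the bit at a random position and tell everybody
the position. This enlarges the shares, but the excess can be traded for a
leak.

\begin{lem}\label{lem-trade}
Let $S\ge1$, $\Delta\ge0$ and $\gamma=(\Delta+2)/S$. If there is an
$\NPS{\Gamma}{1}{S+\Delta}{(\eps_1,\eps_2)}$, then there is an
$\NPS{\Gamma}{1}{S}{(\eps_1,\eps_2+\gamma)}$.
\end{lem}

\begin{proof}
If $\gamma\ge1$, give the bit to everybody. Otherwise do this with probability
$\gamma$, use the given scheme with probability $1-\gamma$, and tell everybody
which case occurred. The missing information does not grow, the leak grows by
at most $\gamma$, and a share has entropy at most
$h(\gamma)+\gamma+(1-\gamma)(S+\Delta)\le2+\Delta+(1-\gamma)S=S$.
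\end{proof}

\begin{prop}\label{prop-easy}
Let $\Gamma$ be any access structure on $n$ participants, and let $S\ge1$.

\textup{(a)} From an $\NPS{\Gamma}{N}{S}{\eps}$ one obtains an
$\NPS{\Gamma}{1}{S+\log N}{\eps}$, and also an $\NPS{\Gamma}{1}{S}{\eps'}$
with $\eps'=\eps+(\log N+2)/S$.

\textup{(b)} From an $\NPS{\Gamma}{N}{S}{(\eps_1,\eps_2)}$ one obtains an
$\NPS{\Gamma}{1}{S}{(\eps_1+\delta,\eps_2+\delta)}$ with
$\delta=O(\log(2nS)/S)$.
\end{prop}

\begin{proof}
(a) Add an independent uniform index $j\in\{1,\dots,N\}$ to all shares, and let
the secret be the bit $\varkappa_j$. The bits of $\varkappa$ are independent,
so a forbidden group $B$ learns at most
$\frac1N\sum_jI(\varkappa_j:\sigma_B)\le\frac1NI(\varkappa:\sigma_B)\le\eps$.
The second statement follows from Lemma~\ref{lem-trade}.

(b) We may assume $S\ge2$, since otherwise $\delta=1$ is allowed. For a string
$\pi$ of length less than $N$, consider the initial scheme conditioned on
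$\varkappa$ starting with $\pi$, and let its secret $\xi$ be the next bit.
Choose the length of $\pi$ uniformly, and then $\pi$ uniformly. For every group
$C$ and participant $p$, the chain rule and the concavity of entropy give
\[
\E_\pi I_\pi(\xi:\sigma_C)=I(\varkappa:\sigma_C)/N,\qquad
\E_\pi H_\pi(\sigma_p)\le S.
\]
Discard those $\pi$ for which some $H_\pi(\sigma_p)$ exceeds $nS^2$. They have
probability at most $1/S$. After conditioning on the rest, the first
expectation moves by at most $1/S$, and the second is at most
$S^2/(S-1)\le S+2$.

We now sample, as in Newman's theorem \cite{Newman}, a list of
$R=\lceil n^3S^4\rceil$ independent prefixes. We want every average of
$I_\pi(\xi:\sigma_C)$ over the list to be within $1/S$ of its expectation, and
every average of $H_\pi(\sigma_p)$ to be at most $S+3$. By Hoeffding's
inequality this fails with probability at most
$2^{n+1}e^{-2R/S^2}+ne^{-2R/(n^2S^4)}<1$. Fix a good list, use a uniformly
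chosen entry, and add its number to all shares. The result is an
$\NPS{\Gamma}{1}{S+3+\log R}{(\eps_1+2/S,\eps_2+2/S)}$, and
Lemma~\ref{lem-trade} finishes the proof.
\end{proof}

These additive terms do not tend to zero with $\eps$. To get $O(\eps)$ with
shares of the initial size we need another argument.

\section{Scaling with the same shares}\label{sec-main}

\subsection{Scaling for arbitrary leaks}

\begin{theo}\label{maintheo}
Let $r\ge3$ be an integer, let $\Gamma$ have at most $2^r$ maximal forbidden
groups, and let $N>\log r+8$. For every $\NPS{\Gamma}{N}{S}{\eps}$ and every
$\ell\in\{1,\dots,N\}$ there is a splitting that turns it into an
$\NPS{\Gamma}{\ell}{S}{\eps'}$ with
\[
\eps'=\frac{N}{N-\log r-8}\,\eps .
\]
Moreover, a random splitting whose distribution depends only on $N,\ell,r$
works with probability at least $1-(3/4)^r$. Sampling it, evaluating it and
choosing a uniform preimage all take time polynomial in $r$ and $N$.
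\end{theo}

The splitting is the following. Write a secret as $x=(u,v)$, where $u$ has
$\ell$ bits and $v$ takes $m=2^{N-\ell}$ values. Regard these values as
distinct elements of $\F_{2^N}$. Choose a uniformly random polynomial of degree
at most $2r$ over this field, and let $g(v)$ be the first $\ell$ bits of its
value at $v$. The strings $g(v)$ are uniform and $(2r+1)$-wise independent. Put
\[
f(u,v)=u\oplus g(v).
\]
To share $z$, choose $v$ uniformly and share $(z\oplus g(v),v)$ with the
initial scheme. The claims about running time are clear.

For a function $w\ge0$ on a finite set, let $\langle w\rangle$ and $\Var w$ be
its mean and variance under the uniform distribution, and let
\[
\Ent w=\langle w\ln w\rangle-\langle w\rangle\ln\langle w\rangle .
\]
Note that $\Ent(aw)=a\Ent w$ for $a\ge0$. We call $w$ a \emph{density} if
$\langle w\rangle=1$. For $w$ on $\Ks$, define $Tw$ on $\{0,1\}^\ell$ by
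averaging over the parts of the splitting:
\[
Tw(z)=\frac1m\sum_v w(z\oplus g(v),v).
\]
Then $\langle Tw\rangle=\langle w\rangle$, and $\Ent Tw\le\Ent w$ by Jensen's
inequality. For a group $B$, consider the densities
$w_y(x)=2^N\Pr[\varkappa=x\mid\sigma_B=y]$. For every fixed $g$ and
$\xi=f(\varkappa)$ we have
\begin{equation}\label{eq-info}
I(\varkappa:\sigma_B)\ln2=\sum_y\Pr[\sigma_B=y]\Ent w_y,\qquad
I(\xi:\sigma_B)\ln2=\sum_y\Pr[\sigma_B=y]\Ent Tw_y .
\end{equation}

\emph{Sketch of the proof:} We must show that $T$ multiplies $\Ent$ by at most
about $\ell/N$. We cut $w$ at height $t$ and let $t$ grow. While the truncated
function is flat, $\Ent$ is comparable to a variance, and $T$ contracts it.
Afterwards we compare the speeds at which the two entropies grow, and this
needs only an upper bound on one value of the image under $T$ at a time. All
these estimates are put in a form that survives averaging, first over $t$ and
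then over $y$. Thus we never take a union bound over the values of the shares.

\medskip

We start with a moment bound of a standard kind (compare \cite{BR}).

\begin{lem}\label{lem-moment}
Let $(X_v)$ be a finite family of $2r$-wise independent random vectors in a
Euclidean space, with $\E X_v=0$ and $\sum_v\E|X_v|^2\le V$.

\textup{(a)} If always $|X_v|\le\beta$, then
$\E|\sum_vX_v|^{2r}\le(erV+r^2\beta^2)^r$.

\textup{(b)} If each norm $|X_v|$ is non-random, then
$\E|\sum_vX_v|^{2r}\le(9rV)^r$.
\end{lem}

\begin{proof}
(a) Expand $|\sum X_v|^{2r}$ into products
$(X_{v_1}\cdot X_{v_2})\cdots(X_{v_{2r-1}}\cdot X_{v_{2r}})$. A product in
which some index occurs exactly once has mean zero. Bound each other product by
$\prod_i|X_{v_i}|$, and group these products by the partition of
$\{1,\dots,2r\}$ into classes of equal indices. Such a partition has $j\le r$
classes and contributes at most $V^j\beta^{2r-2j}$. There are at most
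$j^{2r}/j!\le e^jr^{2r-j}$ partitions with $j$ classes. The total is therefore
at most $\sum_{j=1}^r(erV)^j(r^2\beta^2)^{r-j}\le(erV+r^2\beta^2)^r$.

(b) Set aside the $r$ longest vectors (all of them, if there are fewer). Their
sum has norm at most $\sqrt{rV}$ by Cauchy--Schwarz. The others satisfy
$|X_v|^2\le V/r$, so by (a) their sum has $L^{2r}$-norm at most
$\sqrt{(e+1)rV}\le2\sqrt{rV}$. Apply the triangle inequality in $L^{2r}$.
\end{proof}

From now until the end of the proof of the theorem, the only randomness is the
choice of $g$. Put
\[
\Phi(\theta)=\frac{\ell}{\ell+d},\qquad\text{where }
d=\max\Bigl\{0,\log\frac1{32\theta}\Bigr\},
\]
and $\Phi(0)=0$. This function is continuous and nondecreasing, and equals $1$
for $\theta\ge1/32$. Since $1+d\le1.6\cdot2^{d/2}$ for all $d\ge0$, we have
\begin{equation}\label{eq-phi}
\Phi(\theta)\ge\frac1{1+d}\ge\frac{\sqrt{32\theta}}{1.6}\ge3\sqrt\theta
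\qquad(0<\theta\le1/32).
\end{equation}
For a random variable $X$ and a constant $b\ge0$, write $X\preceq b$ if there
is a random variable $\theta\ge0$ such that
\[
X\le\Phi(\theta)\,b\ \text{ always,}\qquad\text{and}\qquad
\E\theta^r\le(3r/m)^r .
\]

\begin{lem}\label{lem-sum}
The relation $\preceq$ is preserved by sums and integrals with non-negative
non-random weights: if $X_\omega\preceq b_\omega$ for all $\omega$, then
$\int X_\omega\,d\nu\preceq\int b_\omega\,d\nu$.
\end{lem}
\noindent
\emph{(We use only finite sums and integrals over bounded intervals, with all
quantities bounded and piecewise continuous in $\omega$.)}

\begin{proof}
The function $\Psi(a)=\Phi(a^{1/r})$ is concave on $[0,\infty)$. Indeed, for
$0<a<32^{-r}$ it equals $\ell/D$, where $D=\ell-5-k\ln a\ge1$ and
$k=1/(r\ln2)<1/2$. Its derivative $\ell k/(aD^2)$ is positive, and it decreases
because $(aD^2)'=D(D-2k)>0$. For larger $a$ the function is constant.

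Let $b=\int b_\omega\,d\nu$. If $b=0$, take $\theta=0$. Otherwise let
$\theta_\omega$ witness $X_\omega\preceq b_\omega$, and define $\theta$ by
$\theta^r=\frac1b\int\theta_\omega^r b_\omega\,d\nu$. Then
$\E\theta^r\le(3r/m)^r$, and by Jensen's inequality
$\int X_\omega\,d\nu\le\int\Psi(\theta_\omega^r)b_\omega\,d\nu
\le\Psi(\theta^r)\,b$.
\end{proof}

To compare entropy with variance we use Taylor's formula
\begin{equation}\label{eq-q}
t\ln t-t+1=(t-1)^2q(t),\qquad q(t)=\int_0^1\frac{1-a}{1+a(t-1)}\,da .
\end{equation}
The function $q$ decreases on $[0,\infty)$, with $q(0)=1$ and $q(4)>1/4$. For a
density $w$ we have $\Ent w=\langle(w-1)^2q(w)\rangle$.

\begin{lem}\label{lem-flat}
If $w$ is a density on $\Ks$ and $w\le4$, then $\Ent Tw\preceq\Ent w$.
\end{lem}

\begin{proof}
We may assume that $w$ is not constant. We have $Tw-1=\sum_vX_v$, where
\[
X_v(z)=\frac1m\bigl(w(z\oplus g(v),v)-\langle w(\cdot,v)\rangle\bigr).
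\]
Regard $X_v$ as a vector with norm $|X_v|^2=\langle X_v^2\rangle$. Then
$\E X_v=0$. The numbers $|X_v|^2=m^{-2}\Var w(\cdot,v)$ do not depend on $g$,
and their sum is at most $(\Var w)/m$. By Lemma~\ref{lem-moment}(b), the
variable $\theta=\Var Tw/(3\Var w)$ satisfies $\E\theta^r\le(3r/m)^r$. By
\eqref{eq-q},
\[
\Ent Tw\le\Var Tw=3\theta\Var w\le12\,\theta\Ent w .
\]
If $\theta\le1/32$, then $12\theta\le3\sqrt\theta\le\Phi(\theta)$ by
\eqref{eq-phi}. Otherwise $\Phi(\theta)=1$, and we use $\Ent Tw\le\Ent w$.
\end{proof}

\begin{lem}\label{lem-point}
Let $w$ be a density on $\Ks$ with $w\le s$, where $s\ge4$, and let $w(x)>0$.
Then $\ln Tw(f(x))\preceq\ln s$.
\end{lem}

\begin{proof}
Let $x=(u_0,v_0)$ and $Z=Tw(f(x))$. Then $Z=\sum_vZ_v$, where
\[
Z_v=\frac1m\,w(u_0\oplus g(v_0)\oplus g(v),v)\in[0,s/m].
\]
Condition on $g(v_0)$. The variables $Z_v$ with $v\ne v_0$ are then $2r$-wise
independent. Their means add up to at most $1$, so their variances add up to at
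most $s/m$. Put $\alpha=rs/m$. Since $Z_{v_0}\le\alpha$,
Lemma~\ref{lem-moment}(a) shows that the $L^{2r}$-norm of $\max\{0,Z-1\}$ is at
most
\[
\alpha+\sqrt{e\alpha+\alpha^2}\le2\alpha+2\sqrt{2\alpha}.
\]
This holds for every value of $g(v_0)$, hence also without conditioning. Define
\[
Y=\max\Bigl\{1,\frac{Z-1}{2\alpha+2\sqrt{2\alpha}}\Bigr\},\qquad
\theta=\frac{2r}{m}\,Y^2 .
\]
Then $\E Y^{2r}\le2$, so $\E\theta^r\le2(2r/m)^r\le(3r/m)^r$. We have three
bounds on $Z$:
\[
Z\le s,\qquad Z\le2^\ell,\qquad
Z\le1+2\sqrt{2\alpha}\,Y+2\alpha Y^2=(1+\sqrt{\theta s})^2 .
\]
The second holds because $Tw$ is a density on $2^\ell$ points. We deduce from
them that $Z\le s^{\Phi(\theta)}$.

If $\theta\ge1/32$, this is the first bound. Otherwise put
$\lambda=2^\ell/(32\theta)$, so that $\lambda^{\Phi(\theta)}=2^\ell$. If
$s\ge\lambda$, the second bound suffices. If $4\le s<\lambda$, we use the
third, and it is enough to show that
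\[
2\ln(1+\sqrt{\theta a})\le\Phi(\theta)\ln a
\qquad\text{for all }a\in[4,\lambda].
\]
As functions of $\ln a$, the left side is convex and the right side is linear.
So only the endpoints need to be checked. For $a=4$, \eqref{eq-phi} gives
\[
2\ln(1+2\sqrt\theta)\le4\sqrt\theta\le3\sqrt\theta\,\ln4\le\Phi(\theta)\ln4 .
\]
For $a=\lambda$ we have
$1+\sqrt{\theta\lambda}\le2^{\ell/2}(1/\sqrt2+1/\sqrt{32})<2^{\ell/2}$, as
required.
\end{proof}

The next lemma joins these two estimates.

\begin{lem}\label{mainlemma}
For every density $w$ on $\Ks$ we have $\Ent Tw\preceq\Ent w$.
\end{lem}

\begin{proof}
For $t\ge0$ let $w^{(t)}=\min\{w,t\}$ and $\mu_t=\langle w^{(t)}\rangle$. For
$t>0$ let $s_t=t/\mu_t$. Since $1/s_t=\langle\min\{w/t,1\}\rangle$, the
function $s_t$ is continuous, nondecreasing and unbounded. Let
$t_0=\inf\{t>0:s_t\ge4\}$.

The functions $\Ent w^{(t)}$ and $\Ent Tw^{(t)}$ are continuous in $t\ge0$.
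When $t>0$ is not a value of $w$, their derivatives are
\[
\frac{d}{dt}\Ent w^{(t)}=2^{-N}\!\!\sum_{x:\,w(x)>t}\!\!\ln s_t,\qquad
\frac{d}{dt}\Ent Tw^{(t)}
=2^{-N}\!\!\sum_{x:\,w(x)>t}\!\!\ln\frac{Tw^{(t)}(f(x))}{\mu_t}.
\]
Both are bounded (they are constant for $t$ below the least positive value of
$w$). Integrating from $t_0$, we get
\begin{align*}
\Ent w&=\Ent w^{(t_0)}
+2^{-N}\!\!\sum_{x:\,w(x)>t_0}\int_{t_0}^{w(x)}\ln s_t\,dt,\\
\Ent Tw&=\Ent Tw^{(t_0)}
+2^{-N}\!\!\sum_{x:\,w(x)>t_0}\int_{t_0}^{w(x)}
\ln\frac{Tw^{(t)}(f(x))}{\mu_t}\,dt .
\end{align*}
We compare the right-hand sides term by term. If $t_0=0$, both first terms
vanish. If $t_0>0$, then $w^{(t_0)}/\mu_{t_0}$ is a density bounded by
$s_{t_0}=4$, so $\Ent Tw^{(t_0)}\preceq\Ent w^{(t_0)}$ by Lemma~\ref{lem-flat}
and homogeneity. For $t>t_0$ the density $w^{(t)}/\mu_t$ is bounded by
$s_t\ge4$, so Lemma~\ref{lem-point} gives the relation $\preceq$ between the
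integrands. It remains to apply Lemma~\ref{lem-sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheo}]
Let $B$ be a maximal forbidden group. By \eqref{eq-info} and
Lemmas~\ref{mainlemma} and~\ref{lem-sum}, there is a random variable $\theta_B$
with
\[
I(\xi:\sigma_B)\le\Phi(\theta_B)\,I(\varkappa:\sigma_B),\qquad
\E\theta_B^r\le(3r/m)^r .
\]
Markov's inequality gives $\Pr[\theta_B>8r/m]\le(3/8)^r$. So with probability
at least $1-(3/4)^r$ we have $\theta_B\le8r/m$ for all maximal forbidden groups
at once. Since
\[
\Phi(8r/m)=\frac{\ell}{\max\{\ell,\,N-\log r-8\}},
\]
each of these groups then satisfies
\[
I(\xi:\sigma_B)\le\frac{\ell}{N-\log r-8}\,I(\varkappa:\sigma_B)\le\eps'\ell .
\qedhere
\]
\end{proof}

\begin{cor}\label{cor-kaced}
For every $c\in(0,\frac14)$ there is an $N_0$ with the following property. If
$N>N_0$ and $nS<2^{cN}$, then every $\NPS{\Gamma}{N}{S}{\eps}$ on $n$
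participants yields a $\NPS{\Gamma}{\ell}{S}{(\frac43\eps)}$ for each
$\ell\in\{1,\dots,N\}$.
\end{cor}

\begin{proof}
If $\eps\ge3/4$, any splitting works. Otherwise take a minimal authorized group
$A$ and $p\in A$. Then
$S\ge H(\sigma_p)\ge H(\varkappa|\sigma_{A\setminus\{p\}})\ge N/4$. For large
$N$ it follows that $r=\max\{n,3\}\le2^{cN}$ and $N-\log r-8\ge3N/4$. Apply
Theorem~\ref{maintheo}.
\end{proof}

\subsection{Scaling to one bit when the leak is not tiny}

For one bit, the term $\log r$ matters only when $\eps$ is at most of order
$r2^{-N}$. The next bound uses a fully random $g$, so we make no claim about
efficiency.

\begin{prop}\label{prop-onebit}
Let $r\ge1$ and $N\ge3$, and let $\Gamma$ have at most $2^r$ maximal forbidden
groups. For every $\NPS{\Gamma}{N}{S}{\eps}$, some splitting turns it into an
$\NPS{\Gamma}{1}{S}{\eps'}$ with
\[
\sqrt{\eps'}=\sqrt{\frac{\eps N}{N-2}}+5\sqrt{\frac r{2^N}} .
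\]
\end{prop}

\begin{proof}
Let $K=2^N$ and $m=K/2$. Take $f(u,v)=u\oplus g(v)$ with independent uniform
signs $a_v=(-1)^{g(v)}$. Write $\varkappa=(U,W)$, where $U$ is the first bit.
Fix a maximal forbidden group $B$, and for $a\in\mathbb{R}^m$ put
\[
b_y(a)=\E\bigl[(-1)^Ua_W\bigm|\sigma_B=y\bigr],\qquad
F(a)=\Bigl(\sum_y\Pr[\sigma_B=y]\,b_y(a)^2\Bigr)^{1/2}.
\]
For our signs, $b_y(a)$ is the bias of $\xi$ given $\sigma_B=y$. By
\eqref{eq-h} we have $1-h(\frac{1+b}2)\le b^2$, so $I(\xi:\sigma_B)\le F(a)^2$.

The density $w_y$ is at most $K$, and $q(K)\ge(\ln K-1)/K$. Therefore
\eqref{eq-q} gives
\[
\E_a b_y(a)^2\le\sum_x\Pr[\varkappa=x\mid\sigma_B=y]^2
=\frac{\Var w_y+1}K\le\frac{\Ent w_y}{\ln K-1}+\frac1K .
\]
By \eqref{eq-info}, $\E_aF^2\le\eps N/(N-2)+1/K$, and hence
$\E_aF\le\sqrt{\eps N/(N-2)}+K^{-1/2}$.

The function $F$ is a seminorm, and $F(a)\le|a|/\sqrt m$ by Jensen's
inequality. We use the concentration inequality of Talagrand and Ledoux
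\cite[Theorem~6.10]{BLM}: a convex $D$-Lipschitz function of independent
variables with values in $[-1,1]$ exceeds its mean by more than $t$ with
probability at most $e^{-t^2/(8D^2)}$. For $D=1/\sqrt m$ and $t=4\sqrt{r/K}$
this probability is $e^{-r}<2^{-r}$. So some choice of signs gives
$F\le\E_aF+t$ for all maximal forbidden groups.
\end{proof}

In particular, under \eqref{eq-kaced} one bit can be shared with leak
$(1+o(1))\eps$ as $N\to\infty$, provided $\eps\ge2^{-3N/4}$.

\section{Limits of scaling}\label{sec-lower}

\subsection{Limits for arbitrary schemes}

If a scheme publishes its secret with probability $\eps$, no splitting brings
the leak ratio below $\eps$. One might still hope to do better by building a
new scheme from scratch. We show that in general one cannot. The proof adapts
to leaky schemes the collision argument that Kilian and Nisan used for perfect
threshold schemes (see \cite{BGK}).

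\begin{theo}\label{theo-lower}
Let $L\ge N\ge1$ be integers and $0<\eps<1$. Let $\Gamma$ consist of all groups
of at least two out of $n=2^L$ participants, and let
$S=(1-\eps)L+\eps N+h(\eps)$. Then there is an $\NPS{\Gamma}{N}{S}{\eps}$,
while every $\NPS{\Gamma}{\ell}{S}{\eps'}$, for any $\ell\ge1$, satisfies
\[
\eps'\ge\frac{L-N-\log(e/\eps)}{L+3}\,\eps .
\]
\end{theo}

\begin{proof}
Identify the participants with the elements of $\F_n$, and $\Ks$ with a subset
of $\F_n$. With probability $\eps$ give $\varkappa$ to everybody. Otherwise
choose a uniform $\rho\in\F_n$ and give $\rho+p\varkappa$ to participant $p$.
Tell everybody which case occurred. This is an $\NPS{\Gamma}{N}{S}{\eps}$.

Now take any $\NPS{\Gamma}{\ell}{S}{\eps'}$ with secret
$\xi=(\xi_1,\dots,\xi_\ell)$. We may assume $\eps'<1$. For a participant $p$,
an index $j$ and a possible value $y$ of $\sigma_p$, write
\[
P=\Pr[\sigma_p=y],\qquad P_i=\Pr[\sigma_p=y\mid\xi_j=i],\qquad
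\eta=H(\xi_j\mid\sigma_p=y).
\]
Given $\sigma_p=y$, the bit $\xi_j$ equals $i$ with probability $P_i/(2P)$. So
\eqref{eq-h} gives $P^2\eta^2\le P_0P_1$.

Draw two independent tuples of shares, one conditioned on $\xi_j=0$ and the
other on $\xi_j=1$. Two shares determine the secret, so the tuples agree in at
most one position. Taking expectations, we get $\sum_{p,y}P_0P_1\le1$ for each
$j$.

Choose $p$ and $j$ uniformly and independently, and then $y$ with probability
$P$. We have just shown that $\E[P\eta^2]\le1/n$. Also
$\bar\eta=\E\eta\ge1-\eps'$, because
$\sum_jH(\xi_j|\sigma_p)\ge H(\xi|\sigma_p)\ge(1-\eps')\ell$. Since
$0\le\eta\le1$,
\[
S\ge\E\log\frac1P
\ge\E\Bigl[\eta\log\frac1{P\eta}\Bigr]+\E[\eta\log\eta]
\ge\bar\eta\log(\bar\eta n)+\bar\eta\log\bar\eta .
\]
The last step applies Jensen's inequality to both terms, to the first with
weights $\eta/\bar\eta$. Finally
$2\bar\eta\log\bar\eta\ge-2(1-\bar\eta)\log e\ge-3(1-\bar\eta)$, so
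$S\ge L-\eps'(L+3)$. Substitute the value of $S$ and use
$h(\eps)\le\eps\log(e/\eps)$.
\end{proof}

This structure has $2^L$ maximal forbidden groups. It lies outside
\eqref{eq-kaced}, but for $L=N^2$ and large $N$ it is covered by
Theorem~\ref{maintheo} with $r=L$. For this $L$, for $2^{-N}\le\eps<1$ and for
every $\ell\le N$, the best leak ratio with shares of entropy at most $S$
therefore satisfies
\[
\Bigl(1-O\Bigl(\frac1N\Bigr)\Bigr)\eps\ \le\ \eps'\ \le\
\Bigl(1+O\Bigl(\frac{\log N}N\Bigr)\Bigr)\eps .
\]

\subsection{Limits for splittings}

The next example shows that, for $\ell=1$, the denominator $N-\log r-8$ in
Theorem~\ref{maintheo} cannot be increased by more than $11$.

\begin{prop}\label{prop-split}
Let $1\le r\le2^N$ be an integer, and suppose that
$\tau=\eps N/(N-\log r+3)$ satisfies $0<\tau\le r2^{-N}$. There are an access
structure $\Gamma$ on $2r$ participants, with $2^r$ maximal forbidden groups,
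and an $\NPS{\Gamma}{N}{N+2}{\eps}$ for which every splitting into two parts
leaks at least $\tau$.
\end{prop}

\begin{proof}
The participants are the pairs $(i,b)$ with $1\le i\le r$ and $b\in\{0,1\}$. A
group is authorized if it contains both $(i,0)$ and $(i,1)$ for some $i$. Fix
distinct secrets $k_1,\dots,k_r$ and put $\delta=r2^{-N}$. Let $\chi$ be a bit
that equals $1$ with probability $\tau/\delta$ when $\varkappa$ is one of the
$k_i$, and equals $0$ for all other secrets. Thus $\Pr[\chi=1]=\tau$. Let
$(\rho_1,\dots,\rho_r)$ be an independent uniform bit vector of even parity.
Participant $(i,b)$ receives
\begin{itemize}
\item the string $R_i$ if $b=0$ and $R_i\oplus\varkappa$ if $b=1$, where the
$R_i$ are fresh uniform $N$-bit strings;
\item the bit $\chi$;
\item the bit $\rho_i\oplus b$ if $\chi=1$ and $\varkappa=k_i$, and the bit
$\rho_i$ otherwise.
\end{itemize}
Authorized groups recover $\varkappa$ from the first item.

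A maximal forbidden group has the form $B=\{(i,b_i):1\le i\le r\}$. Its first
items are independent of $\varkappa$ and of its other items. Given $\varkappa$
and $\chi$, its third items form a uniform vector of a prescribed parity. This
parity is $0$ if $\chi=0$, and it is $b_i$ if $\chi=1$ and $\varkappa=k_i$. So
$B$ learns $\chi$ and, when $\chi=1$, at most one more bit. By \eqref{eq-h},
\[
I(\varkappa:\sigma_B)\le h(\tau)-\delta h(\tau/\delta)+\tau
\le\tau\log\frac e\delta+\tau\le\tau(N-\log r+3)=\eps N .
\]
Given a splitting $f:\Ks\to\{0,1\}$, take the group with $b_i=f(k_i)$. It knows
$f(\varkappa)$ whenever $\chi=1$, so $H(f(\varkappa)|\sigma_B)\le1-\tau$.
\end{proof}

For $r=2^N$ this example defeats all splittings: the leak ratio is multiplied
by at least $N/3$. Other transformations might still succeed.

\begin{question}
Does an $\NPS{\Gamma}{N}{S}{\eps}$ always yield an
$\NPS{\Gamma}{1}{S}{O(\eps)}$, with an absolute constant and no assumption on
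$\Gamma$?
\end{question}

By Theorem~\ref{maintheo} and Proposition~\ref{prop-easy}(a), a sequence of
counterexamples would need at least $2^{2^{(1-o(1))N}}$ maximal forbidden
groups and $\eps=o((\log N)/S)$.

\section{Conclusion}

We showed that a nonperfect scheme with a uniform $N$-bit secret can be scaled
down to any length without changing its shares. The leak ratio is multiplied by
at most $N/(N-\log r-8)$, provided there are at most $2^r$ maximal forbidden
groups, $r\ge3$ and the denominator is positive. This gives the linear bound
that Kaced asked for, and the leading constant is the best possible.

Besides the question above, the case of missing information is open.
Proposition~\ref{prop-easy}(b) preserves both ratios up to an additive term. We
do not know whether both can be preserved up to a constant factor with shares
of the same size.

\end{document}
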